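# The optimal error probability of hierarchical codes over a range of decoding delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical (tree) code accepts one message per block of $b$ channel uses, and each message is decoded with a delay of $k$ blocks. We study the binary symmetric channel without feedback, at rates strictly between the critical rate and the capacity. We show that the error probability of the hierarchical random code ensemble is at most a constant times
$$k^{-(1+\rho)}(kb)^{-(1+\rho)/2}e^{-kbE}$$
at every delay, where $E$ is Gallager's error exponent and $-\rho$ is its slope. This is smaller by a factor of order $k^{1+\rho}$ than the error probability of the best block code of length $kb$. We then prove that, for fixed $\varepsilon>0$ and large $D$, no hierarchical code improves on it by more than a constant factor on average over $D\le k\le(1+\varepsilon)D$. For fixed $b$, we determine the optimal power of $k$, in the same sense and the same range of rates, for every finite binary-input symmetric channel other than the erasure channel. It is given by an exponent of Brownian motion below a random wall. For codes tuned to one exact delay we obtain only a weaker lower bound.

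## 1. Introduction

A basic question in communication is how much reliability can be bought with a given delay. For block codes on a symmetric channel, the answer above the critical rate is essentially complete. Shannon's random code ensemble attains the optimal error exponent $E$ [1]. On the binary symmetric channel (BSC), Elias [2] showed that the least error probability at length $d$ has the exact order
$$d^{-(1+\rho)/2}e^{-dE},\tag{1}$$
where $-\rho$ is the slope of $E$ as a function of the rate. The same order holds for the other symmetric channels considered here [3, 4].

In statistical mechanics the random code ensemble corresponds to the random energy model [5]. Merhav [6] observed that a hierarchical ensemble, in which each block depends only on the messages received so far, corresponds to the generalized random energy model (GREM) [7]. One purpose of the hierarchy is to reduce delay. Obuchi, Takahashi and Takeda [8] analyzed this ensemble with the replica method and identified the transitions of its error exponent with replica symmetry breaking. They found that the hierarchy does not improve the exponent of the whole message. When all levels have the same rate, the GREM has the same generating function as the random energy model, so exponents do not reveal what the hierarchy gains or loses at a given delay.

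The literature on fixed delay reaches the same point from another direction. Pinsker [9] showed that on the BSC no causal encoder exceeds the sphere-packing exponent; see [10, 11] for general channels. Codes that work at all delays simultaneously are needed for control over noisy channels [12], and the moderate deviation regime is treated in [13]. The work closest to ours is that of Su, Huang, Lin, Wang and Wang [14], who found the prefactor $d^{-3/2}$ for random linear streaming codes on erasure channels. We know of no corresponding result for channels with errors, and of no lower bound of this precision for arbitrary codes on such channels.

In this paper we obtain both, for rates strictly between the critical rate and the capacity. On the BSC, a hierarchy with $k$ levels within the delay improves on (1) by a factor of order $k^{1+\rho}$. No code does better on average over the delays between $d$ and $(1+\varepsilon)d$, once $k$ is large. In particular, for a fixed block length, a code with error probability $O(d^{-a}e^{-dE})$ at all delays exists if and only if
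$$a\le \tfrac32(1+\rho).$$
On a general symmetric channel, the number $\frac32(1+\rho)$ is replaced by an exponent that depends on how the reliability of the outputs fluctuates.

The factor $3/2$ is Bramson's correction to the ground state of a branching process [15], and our upper bound uses the barrier method of that theory [16, 17]. The interpolation between one level and many levels is studied in [18]. The lower bound starts from Pinsker's idea of giving the decoder the earlier messages. Its new ingredient is a family of noise patterns, made of long excursions, on which the decoding times can be synchronized and the sphere-packing count is tight up to a constant per excursion.

Section 2 defines the model and states the results. Section 3 treats the random ensemble and section 4 treats arbitrary codes. Section 5 extends both bounds to general symmetric channels, and section 6 concludes. A random walk estimate is proved in the appendix.

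## 2. The hierarchical code

### 2.1. Bit representation

Fix integers $b\ge1$ and $M\ge2$, and put $R=(\ln M)/b$. The messages $u_1,u_2,\dots$ are independent and uniform on $M$ values. A *hierarchical code* assigns to each sequence $(u_1,\dots,u_j)$ a word of $b$ bits, which is sent as the $j$th block. In the *random ensemble* all these words are independent and uniform. Its first $K$ blocks form the $K$-level ensemble of [6, 8] with equal rates.

For each bit, the channel independently draws a state $\sigma$ from a finite set with probability $\nu(\sigma)>0$. It adds a noise bit $z$ with $P(z=1|\sigma)=p_\sigma\le1/2$, and it shows $\sigma$ to the receiver. There is no feedback. Every binary-input symmetric channel with finitely many outputs is equivalent to one of this form. We assume that $0<p_\sigma<1/2$ for at least one state, which excludes only the erasure channels. The BSC is the case of a single state, with crossover probability $p$.

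Let $P_{\rm E}(i,k)$ be the least error probability in estimating $u_i$ from the first $i+k-1$ output blocks. The error probability of the code at delay $k$ is
$$e_k=\limsup_{m\to\infty}\frac1m\sum_{i=1}^mP_{\rm E}(i,k).$$
A lower bound on $e_k$ is also a lower bound on $\sup_iP_{\rm E}(i,k)$.

### 2.2. Random walk representation

Put $q=1+\rho$ and $A_\sigma=\sum_zP(z|\sigma)^{1/q}$. Gallager's function is
$$E_0(\rho)=\rho\ln2-\ln\sum_\sigma\nu(\sigma)A_\sigma^q .$$
The critical rate is $R_{\rm cr}=E_0'(1)$ and the capacity is $R_{\rm cap}=E_0'(0)$. We always assume $R_{\rm cr}<R<R_{\rm cap}$. Then $R=E_0'(\rho)$ defines $\rho\in(0,1)$, and $E=E_0(\rho)-\rho R>0$.

Define a tilted law $\tilde P$ of the states and the noise, independent from bit to bit, by
$$\tilde P(\sigma)=2^{-\rho}e^{E_0(\rho)}\nu(\sigma)A_\sigma^q,\qquad \tilde P(z|\sigma)=P(z|\sigma)^{1/q}/A_\sigma .$$
We write $\tilde{\mathbb E}$ for its expectation. Attach to each bit the number
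$$\xi=\ln\{2\tilde P(z|\sigma)\}-R,$$
and let $S_k$ be the sum of $\xi$ over the first $k$ blocks. Differentiating $E_0$ gives $\tilde{\mathbb E}\xi=0$. Thus under $\tilde P$, $S$ is a centered random walk with bounded steps.

Direct substitution gives two identities. For an event $F$ and a pattern $(\sigma,z)$ on $k$ blocks,
$$P(F)=e^{-kbE}\,\tilde{\mathbb E}[e^{\rho S_k};F],\tag{2}$$
$$\tilde P(z|\sigma)=2^{-kb}M^ke^{S_k}.\tag{3}$$

On the BSC, $\tilde P$ is Bernoulli noise with a parameter $\delta\in(p,1/2)$, and
$$S_k=\lambda\,(\delta kb-\text{number of flips}),\qquad \lambda=\ln\frac{1-\delta}{\delta}.$$
For this channel we let $R$ range over a compact interval $I\subset(R_{\rm cr},R_{\rm cap})$. The positive constants $c,C$ may change from line to line. They may depend on $p$, $I$ and the parameter $\varepsilon$ below, but not on $b$, $M$ or the code. Put
$$\pi_k=k^{-3/2}b^{-1/2}.$$

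**Lemma 1.** *On the BSC, for every $a\ge0$ there is a constant $C_a$ with the following property. Let $k\ge1$ and $y,y'\ge0$. The $\tilde P$-probability that $S_k$ lies in a given interval of length one and that*
$$S_j\le y+a\ln(1+j),\qquad S_{k-j}-S_k\le y'+a\ln(1+j)\qquad(1\le j\le k/3)$$
*is at most $C_a(1+y/\sqrt b)(1+y'/\sqrt b)\,\pi_k$.*

For fixed $b$ this is a standard ballot estimate. The appendix proves it uniformly in $b$.

### 2.3. Results

Define
$$P_k=\pi_k^{1+\rho}e^{-kbE}=k^{-(1+\rho)}(kb)^{-(1+\rho)/2}e^{-kbE}.$$

**Theorem 1.** *Fix a BSC, a compact interval $I\subset(R_{\rm cr},R_{\rm cap})$ and $0<\varepsilon\le1/2$. There are positive constants $c,C,D_0$ such that the following hold for all $b,M$ with $R\in I$.*

*(a) The ensemble average of $P_{\rm E}(i,k)$ is at most $CP_k$ for all $i$ and $k$. Almost every code of the ensemble satisfies $e_k\le CP_k$ for all $k$.*

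*(b) Every hierarchical code satisfies, for all integers $D\ge D_0$,*
$$\frac1D\sum_{D\le k\le(1+\varepsilon)D}\frac{e_k}{P_k}\ \ge\ c .$$

For a general channel, put
$$V=\tilde{\mathbb E}\,{\rm Var}(\xi|\sigma)>0,\qquad \beta^2={\rm Var}(\tilde{\mathbb E}[\xi|\sigma])/V,\qquad\beta\ge0,$$
with variances taken under $\tilde P$. Let $B$ and $W$ be independent standard Brownian motions, and define
$$f(t)=\mathbb E\Big[\mathbb P\big(B_s+\beta W_s\le1\text{ for all }s\le t\ \big|\ W\big)^{q}\Big].\tag{4}$$
The almost sure decay of the inner probability was studied by Mallein and Miłoś [19]. Here its moment of non-integer order $q=1+\rho$ is needed.

**Theorem 2.** *Fix a channel as in section 2.1, integers $b,M$ with $R_{\rm cr}<R<R_{\rm cap}$, and $0<\varepsilon\le1/2$. The limit $\zeta=-\lim_{t\to\infty}\ln f(t)/\ln t$ exists and lies in $[1/2,q/2]$. Put $\alpha=q/2+2\zeta$.*

*(a) Almost every code of the ensemble satisfies $e_k\le k^{-\alpha+o(1)}e^{-kbE}$ as $k\to\infty$.*

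*(b) Uniformly over all hierarchical codes, as $D\to\infty$,*
$$\frac1D\sum_{D\le k\le(1+\varepsilon)D}e^{kbE}e_k\ \ge\ D^{-\alpha-o(1)}.$$

For $\beta=0$ we have $\zeta=q/2$, in agreement with Theorem 1. In every case $\alpha$ exceeds the block-code power $q/2$ by at least one.

## 3. The random ensemble

### 3.1. General framework

First suppose that $u_1,\dots,u_{i-1}$ are known and that $u_i$ is to be decoded with delay $k$. Each of the $M^k$ continuations determines a noise pattern, and hence a walk $S_1,\dots,S_k$. Given offsets $L_j\ge0$ with $L_k=0$, assign to the continuation the score
$$s^*=\max_{1\le j\le k}(S_j-L_j).$$
The decoder returns the first message of a continuation with the largest score, breaking ties lexicographically. Let $\gamma(i,k)$ be its error probability for a given code. The ensemble average $\bar\gamma_k$ does not depend on $i$.

Condition on the transmitted words, the states and the noise. Along a continuation with a wrong first message, the apparent noise is uniform. Let $\tau_s$ be the first $j\ge1$ with $S_j-L_j\ge s$. Take a union bound over the nodes of the tree at which the level $s$ is first reached. By (3), the probability that some wrong continuation scores at least $s$ is at most
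$$G(s,\sigma)=\sum_{j=1}^k\tilde{\mathbb E}[e^{-S_j};\tau_s=j\,|\,\sigma].$$
Applying (2) to the true noise gives
$$\bar\gamma_k\le e^{-kbE}\,\tilde{\mathbb E}\big[e^{\rho S_k}\min\{1,G(s^*,\sigma)\}\big].\tag{5}$$

The actual receiver does not know the earlier messages. After block $j$ it decodes $u_1,u_2,\dots$ afresh in this order, using its own decisions as the known messages. Considering the first wrong decision gives
$$P_{\rm E}(j-k+1,k)\le\sum_{l=k}^j\gamma(j-l+1,l).\tag{6}$$
The ensemble average of (6) is at most $\sum_{l\ge k}\bar\gamma_l$.

The same bound holds for $e_k$, for almost every code and all $k$. Indeed, $G(s,\sigma)\le e^{-s}$ and $s^*\ge S_k$, so (5) gives $\bar\gamma_l\le e^{-lbE}$. The terms of (6) with $l>j/2$ therefore have a total expectation that is exponentially small in $j$. For $l\le j/2$, the quantity $\gamma(j-l+1,l)$ is an average of $M^{j-l}$ independent variables in $[0,1]$, one for each subtree. Hence
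$$\sum_{l\le j/2}|\gamma(j-l+1,l)-\bar\gamma_l|$$
has expectation at most $jM^{-j/4}$. Both expectations are summable in $j$, so both quantities tend to zero almost surely.

Since $e^{-lbE}$ decreases geometrically, it suffices to prove the upper bounds of Theorems 1 and 2 for $\bar\gamma_k$.

### 3.2. Analysis for the BSC

Take $L_j=\frac32\ln(k-j+1)$ and put $y_s=\max(0,s+\frac32\ln k)$.

On the event $\tau_s=j$ we have, for $1\le l<j$,
$$S_l\le y_s,\qquad S_{j-l}-S_j\le L_{j-l}-L_j\le\tfrac32\ln(1+l).$$
Apply Lemma 1 to each unit interval above $s+L_j$ and sum the resulting geometric series. This gives
$$G(s)\le C(1+y_s)e^{-s}\sum_{j=1}^k\frac{\pi_j}{(k-j+1)^{3/2}}\le C(1+y_s)e^{-s}\pi_k.\tag{7}$$

Next suppose that $s^*\le s+1$ and $s-r<S_k\le s-r+1$ for an integer $r\ge0$. Then, for $1\le l<k$,
$$S_l\le y_s+1,\qquad S_{k-l}-S_k\le r+1+\tfrac32\ln(1+l).$$
Lemma 1 and summation over $r$ give
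$$\tilde{\mathbb E}[e^{\rho S_k};s^*\le s+1]\le C(1+y_s)e^{\rho s}\pi_k.\tag{8}$$

Split (5) according to $s\le s^*<s+1$, where $s=\ln\pi_k+m$ and $m\in\mathbb Z$. Since $y_s\le|m|$, the bounds (7) and (8) yield
$$e^{kbE}\bar\gamma_k\le C\pi_k^{1+\rho}\sum_{m\in\mathbb Z}(2+|m|)^2e^{\rho m}\min(1,e^{-m}).$$
The series converges uniformly for $R\in I$, because $\rho$ stays away from $0$ and $1$. This proves Theorem 1(a). ∎

### 3.3. Discussion

The two factors of $\pi_k^{1+\rho}$ have different origins. The factor $\pi_k^\rho$ comes from (7): a hierarchical code covers the output space less well than an unstructured one, so the best competitor is farther from the output. The factor $\pi_k$ comes from (8): an error needs the noise to be heavy on every initial segment of the delay, and not only in total.

In the notation of [8], $1+\rho=F/\beta_{\rm c}$ is the ratio of the Nishimori inverse temperature to the critical one. Our range of rates is their one-step replica symmetry breaking range $\beta_{\rm c}<F<2\beta_{\rm c}$. The rise of the ground-state energy, which harms lossy compression, is thus one of the two sources of the gain in channel coding.

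## 4. Arbitrary codes

### 4.1. General framework

We cut time into periods of $K$ blocks and put $n=Kb$. In each period, the message at position $t\in\{0,\dots,K-1\}$ is the one that enters at block $t+1$. It is decoded with a delay $k_t$, where $t+k_t\le2K$. Its *window* consists of blocks $t+1,\dots,t+k_t$ and lies within two consecutive periods. Write
$$\Delta_t=S_{t+k_t}-S_t.$$

The next proposition is a sphere-packing argument. Condition (A) says that a law of the noise is spread over many patterns. Condition (B) says that errors are not much more likely under it than on the true channel.

**Proposition 1.** *Let $n\ge256$, let $v,w_0,\dots,w_{K-1}>0$, and let $\nu^*$ be a law of the states in one period. Suppose that for each $h$ with $|h+\ln v|\le(3/\rho)\ln n$ there is a law $Q_h$ of the states and the noise in one period such that:*

*(A) $S_K\le-h$ almost surely, and $Q_h(\sigma,z)\le v^{-1}\nu^*(\sigma)\tilde P(z|\sigma)$;*

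*(B) for all such $h,h'$, all $t$, and every event $F$ determined by the window of $t$,*
$$(Q_h\otimes Q_{h'})(F)\le w_t\,e^{\rho\max(h,h')}\,\tilde{\mathbb E}[e^{\rho\Delta_t};F].$$

*Then every hierarchical code satisfies*
$$\Theta:=v^{-\rho}\sum_{t=0}^{K-1}w_t\,e^{k_tbE}e_{k_t}\ \ge\ \frac1{512}.$$

*Proof.* Use for each message the optimal decoder that knows the earlier messages, with deterministic tie-breaking. Its error probability is at most $P_{\rm E}$. It needs only the outputs in the window, because the earlier outputs are independent of all later messages and outputs once the earlier messages are given.

Consider $m$ consecutive periods, starting after an offset of fewer than $K$ blocks. For a message sequence $u$ and $1\le i<m$, let
$$\Theta_i(u)=v^{-\rho}\sum_tw_te^{k_tbE}\,P(\text{error at position }t\text{ of period }i\mid u).$$
Averaging over the $K$ offsets shows that, for a suitable offset,
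$$\bar\Theta:=\frac1m\sum_{i<m}\mathbb E_u\Theta_i\le\Theta+o(1)\qquad(m\to\infty).$$

*Choice of the noise.* Say that period $i$ is abandoned if $i=m$ or $\Theta_i(u)>n^2$, and let $\mathcal B(u)$ be the set of abandoned periods. Put $\Theta_i'=0$ for these periods and for $i=0$, and $\Theta_i'=\Theta_i$ otherwise. Define $h_i=h_i(u)$ by
$$(ve^{h_i})^{-\rho}=16\,(\Theta_{i-1}'+\Theta_i'+1/n).\tag{9}$$
These values lie in the permitted range. Let $Q^u=Q_{h_1}\otimes\dots\otimes Q_{h_m}$.

Let $F_i$ be the event that some message of period $i$ is decoded wrongly, and set $F_i=\emptyset$ if the period is abandoned. It depends only on periods $i$ and $i+1$. By (B), (2) and (9),
$$Q^u(F_i)\le1/16.$$

Call an outcome of period $i$ safe if the conditional probability of $F_i$ given it is at most $1/4$. By Markov's inequality an outcome is safe with probability at least $3/4$. Given a safe outcome of period $i$, with probability at least $1/2$ the next outcome is safe and $F_i$ does not occur. By induction,
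$$Q^u(\text{no }F_i\text{ occurs})\ge2^{-m}.\tag{10}$$

*Counting.* Fix the messages before the offset. Let $U$ be the law on the outputs of the $m$ periods under which the states follow $(\nu^*)^{\otimes m}$ and the bits are independent and uniform. Let $\mathcal A_u$ be the set of outputs on which no $F_i$ occurs when $u$ is sent. By (A), (3) and (10),
$$2^{-m}\prod_{i=1}^m ve^{h_i}\le M^{mK}\,U(\mathcal A_u).\tag{11}$$

An output in $\mathcal A_u$, together with $\mathcal B(u)$ and the messages of the abandoned periods, determines $u$: one runs the decoders in order. There are at most $2^m$ possible sets $\mathcal B(u)$, so
$$\sum_uU(\mathcal A_u)\,M^{-K|\mathcal B(u)|}\le2^m.$$
Combining this with (11), and averaging also over the messages before the offset, we get
$$\mathbb E_u\Big[e^{-nR|\mathcal B(u)|}\prod_ive^{h_i}\Big]\le4^m.$$

Markov's inequality gives $\mathbb E_u|\mathcal B|\le1+m\bar\Theta/n^2$. Apply Jensen's inequality to the last display, and then to the logarithm of (9). The result is
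$$-\frac1\rho\ln\{16(2\bar\Theta+1/n)\}\le\ln4+\frac{nR}m+\frac{R\bar\Theta}n .$$
We may assume $\Theta\le1$. Let $m\to\infty$, and use $R\le\ln2$ and $\rho<1$. This gives $16(2\Theta+1/n)\ge1/8$, and hence $\Theta\ge1/512$. ∎

We now specify the delays. Let $D$ be large, let $J=\lfloor\varepsilon D/3\rfloor$, and let $D+J\le K\le D+2J$. Then $J/K\ge\varepsilon/5$. Put $j_t=\min(t,K-t)$ and
$$k_t=\begin{cases}K-\min(j_t,J),&t\le K/2,\\ K+\min(j_t,J),&t>K/2.\end{cases}$$
All these delays lie in $[D,(1+\varepsilon)D]$. The messages within $J$ blocks of a boundary between periods are decoded together at the next boundary.

We use noise whose walk stays close to the V-shaped curve $\phi_t=-\sqrt n\,j_t/K$:
$$|S_t-\phi_t|\le\varepsilon\sqrt n/20\qquad(0\le t\le K).\tag{12}$$
Let $S'$ be the walk of the second period, restarted from zero. If both periods satisfy (12), then
$$\begin{aligned}
\Delta_t&=S_K-S_t&&(t\le J),\\
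\Delta_t&=S_K-S_t+S_K'&&(t\ge K-J),\\
\Delta_t&\ge S_K+\varepsilon\sqrt n/10&&(J<t<K-J).
\end{aligned}\tag{13}$$
The last line holds because moving $J$ blocks towards the nearer end of the period raises $\phi$ by $\sqrt nJ/K$.

In both applications with these delays, $h$ and $S_K$ are $O(\ln n)$, while $dQ_h/d\tilde P$ and $1/w_t$ are bounded by a power of $n$. The last line of (13) then implies (B) for $J<t<K-J$ when $n$ is large. Only the positions with $j_t\le J$ need further attention.

Finally, for nonnegative numbers $a_k$,
$$\sum_{K=D+J}^{D+2J}\ \sum_{t=0}^{K-1}\frac{a_{k_t}}{(1+j_t)^2}\le4\sum_{D\le k\le(1+\varepsilon)D}a_k,\tag{14}$$
because $k_t$, $j_t$ and the half of the period that contains $t$ determine the pair $(K,t)$.

### 4.2. Analysis for the BSC

Let $|h|\le(2+3/\rho)\ln n$. Choose the number of flips in a period so that $S_K=-h^*$ with $h\le h^*<h+\lambda$. Measure the walk from its chord by
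$$\hat S_t=S_t+th^*/K.$$
For $1\le j\le K$ we have $(j/K)\ln(Kb)\le1+\ln(jb)$, and therefore
$$j|h^*|/K\le C\{1+\ln(jb)\}\le C\{\ln(1+j)+2\sqrt b\}.\tag{15}$$
Thus Lemma 1 also applies to barriers for $\hat S$.

**Lemma 2.** *There are constants $c$ and $n_0$ such that, for large $D$, the following event $\mathcal N_h$ has $\tilde P$-probability at least $c\pi_K$:*

- *$S_K=-h^*$, and (12) holds;*
- *$\hat S_t\le0$ for all $t$;*
- *$\hat S_t\le-(j_tb)^{1/10}$ whenever $j_tb\ge n_0$.*

*Proof.* Stirling's formula gives $\tilde P(S_K=-h^*)\ge c/\sqrt n$. Conditionally on this event, the noise is uniform among the words of a fixed weight. By the invariance principle for sampling without replacement [20, section 24], its centered partial sums, taken bit by bit and divided by $\sqrt n$, converge to a multiple of a Brownian bridge. Hence, with $\kappa=\varepsilon/100$, the event
$$\max_t|\hat S_t-\phi_t|\le\kappa\sqrt n$$
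has conditional probability at least $c$ for large $n$. By compactness this is uniform in $R\in I$.

On this event, a maximizer $t^*$ of $\hat S$ is within cyclic distance $\kappa K$ of zero, and $0\le\hat S_{t^*}\le\kappa\sqrt n$. Rotate the blocks cyclically so that $t^*$ becomes the origin. The new path satisfies $\hat S\le0$ and is within $3\kappa\sqrt n$ of $\phi$, which implies (12). Each word arises from at most $K$ words in this way. So the first two conditions have probability at least $c/(K\sqrt n)=c\pi_K$.

Now fix $0<t<K$ and write $j=j_t$. Apply Lemma 1 on $[0,t]$ and on $[t,K]$, and sum over the unit intervals for $\hat S_t$. The probability that the first two conditions hold while $\hat S_t>-(jb)^{1/10}$ is at most
$$C\sum_{0\le y\le(jb)^{1/10}}(1+y)^2\pi_t\pi_{K-t}\le C\pi_K\,j^{-1}(jb)^{-1/5}.$$
The sum over all $t$ with $j_tb\ge n_0$ is at most $Cn_0^{-1/10}\pi_K$. Taking $n_0$ large completes the proof. ∎

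Let $Q_h$ be $\tilde P$ conditioned on $\mathcal N_h$, and let $v=c\pi_K$ be the bound of Lemma 2. Since $n^{-2}\le v\le1$ for large $n$, the range of $h$ covers the one required in Proposition 1. Condition (A) holds. We check (B) with
$$w_t=Cv^{-1}(1+j_t)^{-2}.$$

Write $j=j_t$ and $y=-\hat S_t$. On $\mathcal N_h$, the first inequality in (15) and the last two conditions of Lemma 2 give
$$(1+y)\exp\{-\rho y+\rho j|h^*|/K\}\le C(1+j)^{-2}.\tag{16}$$

*Positions $t\le J$.* The window lies in the first period, and $\Delta_t=-h^*+y+jh^*/K$. By (16),
$$1\le C(1+j)^{-2}e^{\rho h}e^{\rho\Delta_t}\quad\text{on }\mathcal N_h.$$
Since $Q_h\le v^{-1}\tilde P$, condition (B) follows.

*Positions $t\ge K-J$.* The window consists of the last $j$ blocks of the first period and the whole second period. Condition on the noise in the window. The requirement $\hat S_K=0$ then fixes the value of $y$. For $\mathcal N_h$ to occur, $y$ must satisfy (16), and the first $t$ blocks must keep $\hat S\le0$ and end at $-y$. By Lemma 1 the latter has probability at most
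$$C(1+y)\pi_t\le C(1+y)v.$$
This cancels one factor of the density bound $v^{-2}$ for $Q_h\otimes Q_{h'}$. On $\mathcal N_h\times\mathcal N_{h'}$ we have $\Delta_t\ge y-jh^*/K-h'-\lambda$. Hence (16) again gives (B).

Proposition 1 now applies. Since $\pi_{k_t}$ and $\pi_K$ differ by a bounded factor, it yields
$$\sum_{t=0}^{K-1}\frac1{(1+j_t)^2}\,\frac{e_{k_t}}{P_{k_t}}\ge c.\tag{17}$$
Summing over the $J+1$ values of $K$ and using (14) proves Theorem 1(b). ∎

### 4.3. Discussion

Theorem 1(b) assumes nothing about the code at delays outside $[D,(1+\varepsilon)D]$. It shows in particular that no code has $e_k=o(P_k)$.

For fixed $b$, it also follows that almost every code of the ensemble has $e_k\asymp P_k$ at *every* large delay. Indeed, if $e_k/P_k$ is bounded, then (17) gives constants $c',j_0$ such that each large $K$ has some $k$ with $|k-K|\le j_0$ and $e_k\ge c'P_k$. The BSC can be realized by replacing each bit with a fair coin with probability $2p$. The last block is then useless with probability $(2p)^b$, so $e_{k+1}\ge(2p)^be_k$. This transfers the lower bound to the delay $K+j_0$.

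For a code tuned to a single delay on the BSC, Proposition 1 gives a weaker bound. Take $k_t=K$ for all $t$. Let $Q_h$ be $\tilde P$ conditioned on the walk staying, bit by bit, within $n^{1/3}$ of the line from $0$ to $-h-n^{1/3}$.

For $|h|\le\sqrt n$ and large $n$, this event has probability at least $v=e^{-Cn^{1/3}}$. To see this, cut the period into pieces of length about $n^{2/3}$. By Donsker's theorem, a piece starting in the middle half of the strip stays in the strip and ends in its middle half with probability bounded below.

Here $\Delta_t\ge-\max(h,h')-4n^{1/3}$, so (B) holds with $w_t=v^{-2}e^{4n^{1/3}}$. Therefore every code satisfies, for large $Kb$,
$$e_K\ge\exp\{-KbE-C(Kb)^{1/3}\}.\tag{18}$$
We have not proved that $e_K\ge cP_K$ for every code at each single delay.

## 5. General symmetric channels

In this section the channel, $b$ and $M$ are fixed, and constants may depend on them. A quantity is *negligible* if it decays faster than every power of the large parameter. For an event $A$ of the states and the noise, put
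$$N(A)=\tilde{\mathbb E}[\tilde P(A|\sigma)^q].$$
This functional is multiplicative over disjoint sets of blocks, $N^{1/q}$ is subadditive, and $N(A)\le\tilde P(A)$. Events of negligible probability therefore change it only negligibly.

### 5.1. The exponent $\zeta$

Let $X=B+\beta W$. For fixed $a>0$, define $f_a(t)$ as in (4) with the further requirement $X_t\le-a\sqrt t$. Both requirements are decreasing in the increments of $B$ and $W$. Harris's correlation inequality, which passes to Brownian motion by discretization, applied first to $B$ and then to $W$, gives
$$f_a(t)\ge c_af(t).\tag{19}$$

By independence of increments and scaling,
$$f(ts)\ge f(t+ts)\ge f_1(t)f(s)\ge c_1f(t)f(s).$$
Hence $-\ln\{c_1f(e^x)\}$ is monotone and subadditive in $x\ge0$, so $\zeta$ exists. The unconditional probability in (4) has order $t^{-1/2}$. It bounds $f(t)$ from above, and its $q$th power bounds $f(t)$ from below. Thus $1/2\le\zeta\le q/2$.

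Fix a large integer $r$, and put
$$\theta=1/r,\qquad L=K^\theta,\qquad \ell_i=\lfloor K^{i\theta}\rfloor,\qquad H=\sqrt{\ell_{r-1}}.$$

**Lemma 3.** *As $K\to\infty$, the following hold for $S$ and also for $-S$.*

*(i) $N(S_j\le L\text{ for all }j\le K/3)\le K^{-(1-3\theta)\zeta+o(1)}$.*

*(ii) Let $\ell=\ell_3+\dots+\ell_{r-1}$. The event that $S_\ell\le-H$ and that $-H\ln K\le S_j\le L$ for all $j\le\ell$ has $N\ge K^{-\zeta}$.*

*Proof.* Split $S$ into its conditional mean given the states and the remainder. Embed the first walk in a multiple of $W$ by Skorokhod's method. Conditionally on the states, embed the second in a multiple of an independent $B$.

The steps are bounded, so the embedding times have exponential tails. Over $m\le K$ blocks, their partial sums differ from their means by $O(\sqrt m\ln K)$ outside a negligible event. The Brownian modulus of continuity then gives
$$\max_{j\le m}|S_j-\sqrt{bV}X_j|\le m^{1/4}\ln^2K$$
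outside a negligible event. Given the states and $W$, the walk has law $\tilde P(\cdot|\sigma)$ and $B$ is a Brownian motion. We may therefore compare $N$ with (4).

Take $m=\ell_{i+1}$ with $2\le i\le r-2$. The coupling error is then $o(\sqrt{\ell_i})$. Scaling and (19) give
$$N\Big(\max_{j\le m}S_j\le2\sqrt{\ell_i}\ln K\Big)\le K^{-\theta\zeta+o(1)},\tag{20}$$
$$N\Big(\max_{j\le m}S_j\le\sqrt{\ell_i},\ \ S_m\le-\sqrt{\ell_{i+1}}\Big)\ge K^{-\theta\zeta-o(1)}.\tag{21}$$

For (i), use consecutive segments of lengths $\ell_2,\dots,\ell_{r-1}$. By Hoeffding's inequality, outside a negligible event the walk is above $-\sqrt{\ell_i}\ln K$ at the end of the segment of length $\ell_i$. To stay below $L$, its increments on the next segment must satisfy the event in (20). Multiplying the $r-3$ bounds proves (i).

For (ii), concatenate the $r-3$ events in (21). The walk then stays below $L$ and ends below $-H$. Removing the negligible event that it goes below $-H\ln K$ proves (ii). ∎

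### 5.2. The random ensemble

In (5), take $L_j=\Lambda:=\ln^2k$ for $j<k$. Let $A$ be the event that $S_j\le2\Lambda$ for all $j<k$ and $S_k\ge-\Lambda$.

The part of the expectation with $S_k<-\Lambda$ is at most $e^{-\rho\Lambda}$. The part with $s^*>\Lambda$ is at most $e^{-(1-\rho)\Lambda}$. In the remaining part the true noise belongs to $A$, and
$$G(s^*,\sigma)\le e^{-s^*}\{e^{-\Lambda}+\tilde P(A|\sigma)\}.$$
Using $\min(1,G)\le G^\rho$ and $S_k\le s^*$, we find that $e^{kbE}\bar\gamma_k$ is at most $N(A)$ plus a negligible term.

On $A$, the first third of the walk stays below $2\Lambda$. The last third, read backwards from $S_k$, stays below $3\Lambda$. Given these two parts, the sum over the middle third must lie in an interval of length $O(\Lambda)$.

Outside a negligible set of state sequences, a fixed state with $0<p_\sigma<1/2$ occurs at least $ck$ times in the middle third. The last requirement then has conditional probability $O(\Lambda/\sqrt k)$, by the bound on binomial point probabilities. Lemma 3(i), applied twice with $K=k$, gives
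$$N(A)\le k^{-q/2-2(1-3\theta)\zeta+o(1)}.$$
Since $\theta$ is arbitrarily small, Theorem 2(a) follows. ∎

### 5.3. Arbitrary codes

We use the delays of section 4.1. Each period is divided into two *caps* of $\ell_2$ blocks, one at each end, and a *core*. Below, the constants implicit in $O(\theta)$ are absolute.

*The core.* Begin the core with the event of Lemma 3(ii). End it with the same event for the walk read backwards from the end of the core. The first of these stretches descends by some $g\in[H,H\ln K]$, and the second ascends by some $g'$ in the same range. Between them lie $K'=K-o(K)$ blocks, on which we require three things:

- the total increment is within $L$ of $g-g'$;
- the walk is never more than $H$ above its chord;
- the walk minus its chord is within $4\kappa\sqrt n$ of $-\sqrt n\min(t,K'-t)/K'$, where $\kappa=\varepsilon/100$.

We claim that these requirements have $\tilde P$-probability at least $K^{-1/2-2\theta}$, uniformly in $g$ and $g'$.

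By the Komlós–Major–Tusnády theorem [21], the walk can be coupled with a Brownian motion of the same variance, with error $O(\ln^2K)$ outside a negligible event. The endpoint of a Brownian motion is independent of its bridge. Hence the first requirement, together with the third with $\kappa$ in place of $4\kappa$, has probability at least $cL/\sqrt K$.

Now rotate as in Lemma 2, taking as the new origin any of the $\lfloor H^2/\ln^2K\rfloor$ positions that follow a maximizer of the walk minus its chord. By Hoeffding's inequality, outside a negligible event all these positions are within $H$ of the maximum. Each such rotation satisfies all three requirements. The $K'$ rotations have the same law, so the probability of the three requirements is at least
$$\frac{\lfloor H^2/\ln^2K\rfloor}{K'}\cdot\frac{cL}{2\sqrt K}\ge K^{-1/2-2\theta}.$$

Let $A$ be the resulting event for the whole core. Jensen's inequality, applied to the states of the middle stretch, gives
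$$N(A)\ge K^{-2\zeta}K^{-q(1/2+2\theta)}=K^{-\alpha-O(\theta)}.$$
On $A$ the walk of the core stays below $2L$ and ends in $[-L,L]$. By subadditivity of $N^{1/q}$, we may restrict its endpoint to one unit interval at the cost of a factor $K^{O(\theta)}$. A dyadic decomposition of the values of $\tilde P(A|\sigma)$ then gives a number $v_0$ and a set of state sequences, of probability $\mu_0$, on which $\tilde P(A|\sigma)\ge v_0$, with
$$\mu_0v_0^q\ge K^{-\alpha-O(\theta)}.\tag{22}$$

*The caps.* Let $3L\le y\le7L$. By the Berry–Esseen theorem, for a large constant $C_1$,
$$\tilde P(-y-C_1\le S_{\ell_2}\le-y)\ge c/L.$$
A sequence with a negative sum has a cyclic rotation whose partial sums are all nonpositive. So with probability at least $a:=c/L^3$, the walk ends in this interval and stays nonpositive. Consequently, on a set of state sequences of probability at least $a/2$, this event has conditional probability at least $a/2$.

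Use this event with $y=5L$ for the first cap. For the last cap, use it for the walk read backwards from the end of the period. For $|h|\le(2+3/\rho)\ln n$, we can choose the value of $y$ for the last cap, as a function of $\lceil h\rceil$, so that
$$-h-C\le S_K\le-h.$$
The whole period then satisfies (12), and
$$S_t\le0\ \text{in the first cap},\qquad S_t\le-3L\ \text{in the core},\qquad S_t\le S_K\ \text{in the last cap}.\tag{23}$$

*The laws $Q_h$.* Sample the three parts independently. In each part, condition the states on the set just selected, and then condition the noise on the corresponding event. There are $O(\ln n)$ distinct laws $Q_h$. Let $\nu^*$ be the average of their state marginals. Then (A) holds with
$$v=c\,a^2v_0/\ln n,$$
and $dQ_h/d\tilde P\le K^{O(\theta)}/(\mu_0v_0)$. Since $\alpha/q\le3/2$, the bound (22) gives $v\ge n^{-2}$ for small $\theta$. The range of $h$ is therefore sufficient.

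Condition (B) holds with
$$w_t=\frac{K^{O(\theta)}}{\mu_0v_0\,(1+j_t)^2}.$$
The positions with $j_t>J$ were treated in section 4.1. For the others there are three cases.

- If $t$ is in the core, then (13) and (23) give $\Delta_t\ge L$. The factor $e^{\rho L}$ outweighs all polynomial factors.
- If $t$ is in the first cap, the window lies in one period, and $\Delta_t\ge-h-C$.
- If $t$ is in the last cap, the window involves only this cap and the next period, and $\Delta_t\ge-h'-C$. By independence of the parts, its density with respect to $\tilde P$ is still at most $K^{O(\theta)}/(\mu_0v_0)$.

In the last two cases $(1+j_t)^2\le K^{O(\theta)}$, which gives the stated $w_t$.

Proposition 1 and (22) now yield
$$\sum_{t=0}^{K-1}\frac{e^{k_tbE}e_{k_t}}{(1+j_t)^2}\ge K^{-O(\theta)}\mu_0v_0^{1+\rho}\ge K^{-\alpha-O(\theta)}.$$
Apply (14) and let $\theta\to0$. This proves Theorem 2(b). ∎

## 6. Conclusion

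Between the critical rate and the capacity, the hierarchical random code ensemble is optimal among all causal encoders that must serve a proportional range of long delays. On the BSC this holds up to a constant factor, and $k$ levels gain a factor of order $k^{1+\rho}$ over the best block code of the same length. On the other finite binary-input symmetric channels, excluding erasure channels and with the block length fixed, it holds at the level of the power of the delay. That power is determined by the moment of order $1+\rho$ in (4), so a non-integer replica number governs the prefactor as well as the exponent.

Two questions remain open. The first is whether a code designed for one exact delay can use the room between (18) and Theorem 1(a). The second is the value of $\zeta$ for $\beta>0$.

## Appendix. Proof of Lemma 1

Let $T$ be $S$ or $-S$. Put $g(j)=y+a\ln(1+j)$, and let $\tau$ be the first $j\ge1$ with $T_j>g(j)$. We show that
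$$\tilde P(\tau>m)\le C_a(1+y/\sqrt b)/\sqrt m.\tag{A.1}$$

A step of $T$ has the form $\lambda(Z-\tilde{\mathbb E}Z)$, where $Z$ is binomial with $b$ trials. By log-concavity, $\tilde{\mathbb E}[Z-l\mid Z\ge l]$ is nonincreasing in $l$. At $l=\lfloor\tilde{\mathbb E}Z\rfloor$ it is at most $C\sqrt b$. Since $g$ is nonnegative and nondecreasing, the expected overshoot at time $\tau$ is at most $C\sqrt b$. Optional stopping at $\tau\wedge m$ gives
$$\tilde{\mathbb E}[g(m)-T_m;\tau>m]\le\tilde{\mathbb E}\,g(\tau\wedge m)+C\sqrt b .$$

On $\{\tau>m\}$ we have $g(m)-T_m\ge\max(0,-T_m)$. This event and the function $\max(0,-T_m)$ are both decreasing in the steps. By Harris's inequality, the left-hand side above is at least $c\sqrt{mb}\,\tilde P(\tau>m)$. Therefore
$$c\sqrt{mb}\,\tilde P(\tau>m)\le y+C\sqrt b+a\sum_{j=0}^{m-1}\frac{\tilde P(\tau>j)}{j+1}.\tag{A.2}$$

Bounding the probabilities on the right by one gives
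$$\tilde P(\tau>m)\le C_a\{1+y/\sqrt b+\ln(1+m)\}/\sqrt m.$$
With this bound, the sum in (A.2) is at most $C_a(1+y/\sqrt b)$. This proves (A.1).

Apply (A.1) to the first $\lfloor k/3\rfloor$ blocks, and to the last $\lfloor k/3\rfloor$ blocks read backwards. For $k<3$ this step is omitted. Given these blocks, the sum over the remaining ones must lie in a specified unit interval. That sum is an affine function of a binomial variable with at least $kb/3$ trials, so this has probability at most $C/\sqrt{kb}$. Multiplying the three bounds proves the lemma. ∎
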